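# Event-Triggered PDE Control of Nonlinear Car-Following Traffic: Uniform Local Stabilization and the Sharp Order of the Comfort–Safety Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered variable speed limits (VSL) designed on the linearized Aw–Rascle–Zhang (ARZ) PDE aim at a sign that changes rarely (safety) and a smooth ride (comfort). Simulations suggest that these goals conflict. We determine the trade-off, up to constant factors, for the nonlinear car-following model behind the ARZ equations. The road is open and holds a large number $N$ of identical, compliant vehicles near a congested equilibrium. First, for any decay rate and any dwell-time, a piecewise-constant feedback designed on the linear PDE keeps all speed and spacing deviations below an exponential performance barrier. The overshoot and the size of the region of attraction are independent of $N$. Second, we fix such a barrier and an average dwell-time $h$ in a bounded range. In the worst case over initial perturbations of small size $\delta$ with $\delta$-Lipschitz speeds, the least achievable integral of squared acceleration has order
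$$\delta^2\big(1+h\sqrt N+\delta h^2N\big).$$
The lower bound covers all schedules, including those optimized offline. A performance-barrier backstepping trigger attains it for small $h$, and a sampled-data feedback attains it for the remaining $h$.

## I. Introduction

### A. Boundary control of the ARZ model and the vehicles behind it

The ARZ model [2], [3] reproduces the stop-and-go waves of congested freeways. PDE backstepping [4] stabilizes its linearization through a speed limit at the downstream end of the road [5]. Nonlinear boundary stabilization results treat small $H^2$ solutions [6], entropy solutions of systems without source terms [7], and ARZ solutions with a moving shock [8].

A sign, however, acts on vehicles. The ARZ model is the continuum counterpart of a car-following law [9], [10]. Car-following traffic has been stabilized by an automated vehicle on a ring [11], and microscopic and macroscopic Lyapunov estimates have been matched for nonlocal models behind a leader [12]. We know of no proof that a VSL designed on the PDE stabilizes the vehicles of an open road uniformly in their number.

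### B. Event-based control of traffic flow

Drivers cannot track a limit that varies continuously, and this led to event-triggered control (ETC) of the ARZ model [13]. Zhang, Rathnayake, Diagne and Krstic [1] reduced the number of updates by means of a performance barrier, following [14], [15]. Later work gives global exponential stability [16] and an output-feedback barrier design [17]. The hyperbolic results among these concern linear PDEs.

The work [1] proposes the average dwell-time as a safety index. Its simulations show that discomfort, measured through acceleration and jerk, tends to grow with this index. This raises a basic question: *how much comfort must be given up for a prescribed dwell-time, whatever the controller?*

The linear PDE cannot answer it. Each update launches a velocity discontinuity, so the acceleration fails to be square integrable after a single event. A finite answer needs a length scale, and the spacing between vehicles provides one.

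### C. Results

We work with the nonlinear car-following model and measure time in units of the equilibrium travel time. The results hold for small initial perturbations and large $N$. The admissible size of the perturbation does not shrink as $N$ grows.

Theorem 1 shows that the PDE backstepping gains, sampled by a barrier-based trigger, stabilize the vehicles at any prescribed rate with any sufficiently small dwell-time. The initial speeds and spacings need no regularity. The key fact is that the Volterra transformation of the PDE maps the vehicles, up to a small relative error, to a system with a maximum principle.

Theorem 2 shows that every sampled-data feedback with $L^2$ gains that exponentially stabilizes the linear PDE also stabilizes the vehicles. This permits arbitrarily long dwell-times.

Theorem 3 is the main result. Fix an exponential barrier with a large enough overshoot, and let $h$ range over a bounded interval. For perturbations of size $\delta$ with $\delta$-Lipschitz speeds, the optimal worst-case integral of squared acceleration has the following order.

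| Average dwell-time | Optimal discomfort | Interpretation |
|---|---|---|
| $h\sqrt N\le 1$ | $\delta^2$ | successive steps blend together |
| $1\le h\sqrt N\le1/\delta$ | $\delta^2h\sqrt N$ | each step spreads diffusively |
| $h\sqrt N\ge1/\delta$ | $\delta^3h^2N$ | downward steps persist as braking fronts |

About $hN$ drivers pass the sign between updates. Thus sparse updating costs only a bounded factor in comfort exactly when the sign may change once per $O(\sqrt N)$ drivers.

### D. Contributions

*Major contributions:*

- Matching upper and lower bounds for the comfort–safety trade-off near equilibrium, jointly in amplitude, dwell-time and number of vehicles.
- Local exponential stabilization of nonlinear car-following traffic by event-triggered PDE backstepping, uniformly for large $N$.

*Other contribution:*

- A local transfer principle from sampled-data control of the linear PDE to the vehicles.

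### E. Notation

We write $\epsilon=1/N$. The constants $c,C>0$ and those implicit in $O(\cdot)$ never depend on $N$, $\delta$, time or the initial state. They may depend on the model and on the barrier rate $b$. Further dependences are stated where they occur. Before Section V they do not depend on the barrier overshoot $M$.

### F. Organization

Section II presents the model and emulates backstepping on the vehicles. Sections III and IV treat event-triggered and periodic updates. Section V proves the trade-off, with one estimate deferred to the Appendix. Section VI concludes.

## II. Continuous-Time Control and Emulation

### A. The car-following model

Choose units in which the road length, the equilibrium density and the equilibrium speed equal one. The plant of [1] is then
$$\rho_t+(\rho v)_x=0,\qquad(\partial_t+v\partial_x)(v+p(\rho))=\frac{V(\rho)-v}{\tau},\tag{1}$$
with $\rho v=1$ at $x=0$ and $v=1+U$ at $x=1$. Put $P(s)=p(1/s)$, $k=-P'$, $k^\star=k(1)$ and $\mathcal V(s)=V(1/s)$.

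**Assumption 1 (Congested equilibrium).** *$P$ and $\mathcal V$ are smooth near $1$, $\mathcal V(1)=1$, $\nu:=k^\star-1>0$, and $k'(1)<0$.*

The last condition holds for the power-law pressures of [1]. The equilibrium may be unstable.

Car $i$ follows car $i-1$ at the scaled spacing $s_i=(x_{i-1}-x_i)/\epsilon$. The car-following form of (1) is [9], [10]
$$\dot x_i=v_i,\qquad\dot v_i=k(s_i)\frac{v_{i-1}-v_i}{\epsilon}+R_i,\qquad R_i=\frac{\mathcal V(s_i)-v_i}{\tau}.\tag{2}$$

**Assumption 2 (Boundary conditions).** *Car $0$ is at $x=0$ at time $0$. Car $i\ge1$ enters at $x=0$ at time $i\epsilon$, with the current speed of car $i-1$. The lead car $j=j(t)$, which is the last one to have reached $x=1$, drives at speed $1+U(t)$.*

With $n=\lfloor t/\epsilon\rfloor$, the cars $j<i\le n$ are *on the road* and obey (2). A car *exits* when it reaches $x=1$. As in (1), traffic farther downstream is not modeled.

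Set $u_i=v_i-1$ and $\sigma_i=s_i-1$, so that $u_j=U$. The size of the state is
$$\|X(t)\|=\max\{|U(t)|,\ |u_i(t)|,\ |\sigma_i(t)|:\ j<i\le n\}.$$
The initially displayed value $U(0)$ belongs to the initial state. For $\|X(0)\|\le\delta$, $b>0$ and $M\ge2$, the *performance barrier* is
$$\|X(t)\|\le B(t):=M\delta e^{-bt}.\tag{3}$$
Throughout, $M\delta$ and $\epsilon$ are taken sufficiently small. In particular, (3) excludes collisions.

A *schedule* is a right-continuous, piecewise-constant $U$ with locally finitely many updates. It has *minimal dwell-time* $h$ if the update times, together with $0$, are at least $h$ apart. It has *average dwell-time* $h$ if every interval $(0,t]$ contains at most $t/h$ updates. The first property implies the second.

Define
$$z_i=u_i+P(s_i)-P(1),\qquad c_1=\frac{\mathcal V'(1)}{\tau k^\star},\qquad c_2=c_1-\frac1\tau.$$
While (3) holds,
$$\begin{gathered}\dot\sigma_i=(u_{i-1}-u_i)/\epsilon,\qquad\dot z_i=R_i,\\ u_i=z_i+k^\star\sigma_i+O(B^2),\qquad R_i=c_2u_i-c_1z_i+O(B^2).\end{gathered}\tag{4}$$
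Let $y_i=t-i\epsilon$ be the equilibrium position and $\xi_i=x_i-y_i$. Then $\dot\xi_i=u_i$, $\epsilon\sigma_i=\xi_{i-1}-\xi_i$, and $\xi_i=0$ at entry. Hence
$$\xi_n=O(\epsilon B),\qquad\xi_i=O(B),\qquad0\le y_i\le2\quad(j\le i\le n).\tag{5}$$
Consecutive exits are $\epsilon(1+O(B))$ apart. Between entries, exits and updates, (2) is a smooth ODE. A schedule therefore determines a unique solution for as long as (3) holds.

### B. Continuous-time PDE backstepping control

The linearization of (1), with state $\mathbf x=(z,u)\in L^2(0,1)^2$ and $\sigma=(u-z)/k^\star$, is
$$\begin{gathered}z_t+z_x=c_2u-c_1z,\qquad u_t-\nu u_x=c_2u-c_1z,\\ z(0,t)=-\nu u(0,t),\qquad u(1,t)=U(t).\end{gathered}\tag{6}$$
Its backstepping kernels solve
$$\begin{gathered}\nu(K^u_y+K^u_\eta)=c_2K^z,\qquad K^z_\eta-\nu K^z_y=c_1K^u+(c_1+c_2)K^z,\\ K^z(y,y)=c_1/k^\star,\qquad K^u(y,0)=-K^z(y,0).\end{gathered}\tag{7}$$
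We use two known facts from [4] and [6, Appendix A]. First, (7) has a unique smooth solution on the triangle $0\le\eta\le y\le2$. Second, the feedback
$$U=\mathcal K\mathbf x:=\int_0^1\big(K^u(1,\eta)u+K^z(1,\eta)z\big)\,d\eta\tag{8}$$
makes (6) well posed in $L^2$ and drives every solution to zero in time $T_f=1+1/\nu$. This is the control law emulated in [1].

The combinations $\mathsf F=k^\star K^u$ and $\mathsf G=K^u+K^z$ satisfy
$$\begin{gathered}\nu(\mathsf F_y+\mathsf F_\eta)=c_2(k^\star\mathsf G-\mathsf F),\qquad\mathsf G_\eta-\nu\mathsf G_y-\mathsf F_\eta=c_1\mathsf G,\\ k^\star\mathsf G(y,y)-\mathsf F(y,y)=c_1,\qquad\mathsf G(y,0)=0.\end{gathered}\tag{9}$$

### C. Emulation of backstepping on the vehicles

In this subsection (3) is assumed on an interval $[0,T)$, and all statements refer to that interval. Define
$$\mathcal L\phi_i=\dot\phi_i-k_i\frac{\phi_{i-1}-\phi_i}{\epsilon},\qquad k_i=k(s_i).\tag{10}$$
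Thus $\mathcal Lu_i=R_i$, and $\mathcal L|\phi_i|\le|\mathcal L\phi_i|$ almost everywhere.

Let $d_i=1+2\epsilon-x_i\in[0,2]$ be the shifted distance to the sign. Since $d_{i-1}=d_i-\epsilon s_i$ and $k_is_i-v_i$ is close to $\nu$, there is a constant $\gamma>0$ such that
$$\mathcal Ld_i\ge\frac\nu2,\qquad\mathcal Le^{\omega d_i}\ge\frac{\nu\omega}2e^{\omega d_i}\quad(0<\omega\le\gamma/\epsilon).\tag{11}$$

**Lemma 1 (Comparison).** *Let $\phi_i$ be defined for $j\le i\le n$ and be Lipschitz while car $i$ is on the road. Let $C_0\ge0$.*

*(a) Suppose $\mathcal L\phi_i\le C_0\phi_i$ on the road, $\phi_i\le0$ initially, $\phi_j\le0$ always, and $\phi_i\le\phi_{i-1}$ at entry. Then $\phi_i\le0$.*

*(b) Let $A(t)=A_0e^{-b't}$ with $A_0>0$ and $b'\in\{0,b\}$. Suppose $\mathcal L\phi_i\le C_0\phi_i+A$ on the road, $\phi_i\le A$ initially, $\phi_j\le A$ always, and $\phi_i\le\phi_{i-1}+A$ at entry. Then $\phi_i\le CA$, with $C$ depending on $C_0$.*

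*Both parts hold for any coefficients $k_i(t)$ close to $k^\star$. They also hold when car $j+1$ takes the role of the lead car.*

**Proof.** (a) Use induction on $i$. During the stay of car $i$, its predecessor is on the road or is the lead car, so $\phi_{i-1}\le0$. Hence $\dot\phi_i\le(C_0-k_i/\epsilon)\phi_i$, and $\phi_i$ starts nonpositive.

(b) Put $\omega=2(C_0+1+b)/\nu$ and
$$\bar\phi_i=A\left(e^{\omega d_i}+\frac{e^{-\gamma x_i/\epsilon}}{1-e^{-\gamma/2}}\right).$$
Then $A\le\bar\phi_i\le CA$, and (11) gives $\mathcal L\bar\phi_i\ge C_0\bar\phi_i+A$. At entry, $\bar\phi_i-\bar\phi_{i-1}\ge A$. Apply (a) to $\phi_i-\bar\phi_i$. The two variants have the same proof. ∎

For $C^2$ weights $F(t,\eta)$ and $G(t,\eta)$ with $G(t,0)=0$, define
$$[F,G]_i=\epsilon\sum_{m=i+1}^n\big(F(t,y_m)\sigma_m+G(t,y_m)z_m\big)+F(t,0)\xi_n.\tag{12}$$

**Lemma 2.** *For a fixed index $i$ with $j\le i\le n$, the sum (12) is continuous at entries, and*
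$$\begin{aligned}\frac d{dt}[F,G]_i={}&F(t,y_i)u_i+\epsilon\sum_{m>i}(F_t-\nu F_\eta+c_2k^\star G)\sigma_m\\&+\epsilon\sum_{m>i}(G_t+G_\eta-F_\eta-G/\tau)z_m+O((\epsilon+B)B).\end{aligned}\tag{13}$$
*The error constant depends on the $C^2$ norms of the weights.*

**Proof.** When car $n+1$ enters, the sum gains $\epsilon F(t,0)\sigma_{n+1}=F(t,0)\xi_n$. At that moment the last term of (12) drops from this value to zero.

Between entries, summation by parts gives
$$\sum_{m>i}F(t,y_m)(u_{m-1}-u_m)+F(t,0)u_n=F(t,y_i)u_i-\epsilon\sum_{m>i}F_\eta u_m+O(\epsilon B).$$
Differentiate (12) using $\dot y_m=1$ and this identity. Then substitute $u_m=z_m+k^\star\sigma_m+O(B^2)$ and $R_m=c_2k^\star\sigma_m-z_m/\tau+O(B^2)$ from (4). ∎

The discrete Volterra term is $K_i=[\mathsf F(y_i,\cdot),\mathsf G(y_i,\cdot)]_i$. In particular, $K_j$ is the vehicle version of (8). Taylor's formula and (5) give
$$\begin{aligned}\frac{K_{i-1}-K_i}\epsilon={}&\mathsf F(y_i,y_i)\sigma_i+\mathsf G(y_i,y_i)z_i\\&+\epsilon\sum_{m>i}(\mathsf F_y\sigma_m+\mathsf G_yz_m)+O(\epsilon B),\end{aligned}\tag{14}$$
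which is $O(B)$.

**Lemma 3 (From holding error to state).** *If $|U-K_j|\le\vartheta B$ on $[0,T)$, then on that interval*
$$\|X\|\le C\left(\vartheta+M^{-1}+\epsilon+M\delta\right)B.\tag{15}$$

**Proof.** Put $A=(\vartheta+M^{-1}+\epsilon+M\delta)B$. By (14), replacing $k_i$ with $k^\star$ in $\mathcal LK_i$ costs $O(B^2)$. Equations (13), (14) and (9) then yield
$$\mathcal LK_i=c_2K_i-c_1z_i+O((\epsilon+B)B).$$
The variable $\beta_i=u_i-K_i$ therefore obeys the target system
$$\mathcal L\beta_i=c_2\beta_i+O((\epsilon+B)B),\qquad\beta_j=U-K_j.\tag{16}$$
Initially $\beta_i=O(\delta)$, and at entry $\beta_i-\beta_{i-1}=O(\epsilon B)$. Lemma 1(b) gives $|\beta_i|\le CA$.

To invert the transformation, let $E(y)$ be the supremum of $(|u_i|+|z_i|)/A$ over all times in $[0,T)$ and all cars on the road with $y_i\le y$. This function is bounded and nondecreasing. Note that $|\sigma_i|+|R_i|\le C(|u_i|+|z_i|)$. From $u_i=\beta_i+K_i$ we obtain
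$$|u_i|/A\le C+C\int_0^{y_i}E.$$
The last car has $|u_n|\le CA$. At the entry of car $i$, $u_i=u_{i-1}$ and $\sigma_i$ is the mean of $u_{i-1}$ over the preceding time $\epsilon$. Thus $|z_i|\le CA$ at entry, and the same holds at time $0$.

Integrating $\dot z_i=R_i$ over a stay of length at most $2$ gives $|z_i|/A\le C+C\int_0^{y_i}E$. By Gronwall's inequality, $E\le C$. Finally, $|U|\le\vartheta B+|K_j|\le CA$. ∎

**Remark 1 (Continuation).** Lemma 3 will be applied on the largest interval $[0,T)$ on which (3) holds. Suppose it gives $\|X\|\le\varsigma B$ with $\varsigma$ small, and updates do not accumulate. If $T<\infty$, the solution extends to $T$. An entry at $T$ creates deviations of at most $2\varsigma B(T)$. For both feedbacks below, an update at $T$ has $|U(T)|\le C(\varsigma+\epsilon+M^{-1})B(T)$. When these quantities are below $B(T)/2$, (3) persists beyond $T$. Hence $T=\infty$.

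**Lemma 4 (Cars near the sign).** *If $U$ is constant on $[t_0,t]$, then*
$$|u_i(t)-U(t)|\le CB(t_0)\left[d_i+\exp\left(\frac\gamma\epsilon\Big(d_i-\frac\nu2(t-t_0)\Big)\right)\right].\tag{17}$$

**Proof.** We have $|\mathcal L(u_i-U)|\le CB(t_0)$. By (11), the right side of (17) is a supersolution when its constant is large. It dominates at $t_0$ and at the lead car, and it increases with $i$. Apply Lemma 1(a) from time $t_0$. ∎

## III. Performance-Barrier Event-Triggered Control (P-ETC)

The controller has two components.

1) The input is $U(t)=U_c(t_q)$ on $[t_q,t_{q+1})$, where $t_0=0$ and
$$U_c(t)=K_{j(t)}(t)+\big(U(0)-K_{j(0)}(0)\big)e^{-bt}.\tag{18}$$

2) The event times are
$$t_{q+1}=\inf\{t>t_q:\ |U_c(t_q)-U_c(t)|\ge\theta B(t)\}.\tag{19}$$

The threshold equals $\theta\|X\|+\theta W$, where $W=B-\|X\|$ is a performance residual in the sense of [14], [1]. Exponentially decaying thresholds also appear in [18]. Unlike the triggers of [1], (19) has no dynamic variable. The second term of (18), modeled on the dynamic extension in [6], avoids a large jump at start-up.

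**Theorem 1 (Results under P-ETC).** *Let Assumptions 1 and 2 hold and let $b>0$. There are $M_0,h_0,C_1>0$, and for each $M\ge M_0$ there are $\delta_0,N_0>0$, with the following property. If $0<h\le h_0$, $N\ge N_0$, $\|X(0)\|\le\delta\le\delta_0$ and $\theta=2C_1(h+\epsilon)$, then under (18), (19):*

*R1: The schedule has minimal dwell-time $h$.*

*R2: The solution exists for all $t\ge0$, is unique, and satisfies (3).*

*R3: With $C_U=CM$,*
$$|U(t)-U(t')|\le C_U\delta\,(|t-t'|+h+\epsilon),\qquad\operatorname{Var}_{[0,\infty)}U\le C_U\delta.\tag{20}$$

**Proof.** Work on the largest interval on which (3) holds. By Lemma 2, $K_j$ has derivative $O(B)$ between exits. By (14), it jumps by $O(\epsilon B)$ at an exit. Hence, for a constant $C_1$,
$$\operatorname{Var}_{[t,t']}U_c\le C_1B(t)(t'-t+\epsilon).\tag{21}$$
If $e^{bh_0}<2$, the threshold in (19) cannot be reached within time $h$ of an event. This gives R1.

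The trigger enforces $|U-U_c|\le\theta B$, so $|U-K_j|\le(\theta+C/M)B$. The factor in (15) is as small as we wish when $M_0$ is large and $h_0$, $\epsilon$ and $M\delta$ are small. Remark 1 gives R2.

R3 follows from (21), $|U-U_c|\le\theta B$ and $\operatorname{Var}U\le\operatorname{Var}U_c$. ∎

## IV. Periodic Control with Arbitrarily Long Dwell-Time

Let $\mathbf x^N(t)\in L^2(0,1)^2$ equal $(z_i,u_i)$ on $[x_i,x_{i-1})\cap[0,1]$, and zero behind the last car. Fix a period $h>0$ and a bounded linear functional $\mathcal F$ on $L^2(0,1)^2$. The input holds $U(0)$ on $[0,h)$, and afterwards
$$U(t)=\mathcal F\mathbf x^N(qh),\qquad t\in[qh,(q+1)h),\quad q\ge1.\tag{22}$$
In this section constants may also depend on $h$ and $\mathcal F$.

**Lemma 5 (Weak consistency).** *Fix $T_1,\varsigma>0$ and a bounded linear functional $\mathcal G$. Assume (3) on $[0,T)$. Let $\mathbf x$ solve (6) with the same input as the vehicles and with $\mathbf x(t_0)=\mathbf x^N(t_0)$. If $\epsilon$ and $M\delta$ are small enough, independently of $t_0$, then*
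$$|\mathcal G(\mathbf x^N(t_1)-\mathbf x(t_1))|\le\varsigma B(t_0)\qquad(t_0\le t_1\le t_0+T_1,\ t_1<T).$$

**Proof.** Here constants also depend on $T_1$ and $\mathcal G$. Both states are $O(B(t_0))$ in $L^2$. By density we may take $\mathcal G\mathbf x=\int_0^1(F_1\sigma+G_1z)$ with $F_1,G_1\in C_c^\infty(0,1)$.

Solve, backward from the data $(F_1,G_1)$ at $t_1$, the adjoint problem
$$\begin{gathered}F_t-\nu F_\eta+c_2k^\star G=0,\qquad G_t+G_\eta-F_\eta-G/\tau=0,\\ G(t,0)=0,\qquad F(t,1)=k^\star G(t,1).\end{gathered}$$
It is diagonal and well posed in the variables $F$ and $k^\star G-F$. The data are compatible to all orders, so the solution is smooth. Extend it in $C^2$ to $0\le\eta\le2$. Along (6),
$$\frac d{dt}\int_0^1(F\sigma+Gz)=\nu G(t,1)U.$$

For the vehicles, $y_j=1+O(\epsilon+B)$. By Lemma 2, between exits $[F,G]_j$ has derivative $k^\star G(t,1)U+O((\epsilon+B)B)$. When car $i$ exits, it jumps by
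$$-\epsilon\big(G(t,1)u_i+O((\epsilon+B)B)\big),$$
where $u_i$ is the value just before the exit. By Lemma 4, $u_i=U+O(\sqrt\epsilon B(t_0))$, except within time $\sqrt\epsilon$ after a multiple of $h$. Exits are $\epsilon(1+O(B))$ apart, so the jumps form a Riemann sum for $-\int G(t,1)U\,dt$.

The increment of $[F,G]_j$ over $[t_0,t_1]$ is thus
$$\nu\int_{t_0}^{t_1}G(t,1)U\,dt+O\big((\sqrt\epsilon+M\delta)B(t_0)\big).$$
By (4) and (5), $[F,G]_j$ differs by $O((\epsilon+B)B)$ from $\int_0^1(F\sigma+Gz)$ evaluated on $\mathbf x^N$. The claim follows. ∎

**Theorem 2 (Results under periodic control).** *Let Assumptions 1 and 2 hold and let $b>0$.*

*R1: Suppose the sampled feedback $U=\mathcal F\mathbf x(qh)$ makes (6) exponentially stable in $L^2$ with a rate $b_1>b$. Then there is $M_0$, and for each $M\ge M_0$ there are $\delta_0,N_0>0$, such that (22) keeps (3) for all $t\ge0$ whenever $N\ge N_0$ and $\|X(0)\|\le\delta\le\delta_0$.*

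*R2: Such an $\mathcal F$ exists for every $h>0$ outside a discrete set.*

**Proof.** *R1.* Work on the largest interval on which (3) holds, and let $t_0$ be a multiple of $h$. Apply Lemma 5 to $\mathcal F$ and to $\mathcal K$. On $[t_0,t_0+T_1]$, the solution $\mathbf x$ obeys the stable linear closed loop with input errors of at most $\varsigma B(t_0)$. If $t_0=0$, the first period has an additional error $O(\|X(0)\|)$. Also, $K_j=\mathcal K\mathbf x^N+O((\epsilon+B)B)$. Hence
$$|U(t)-K_j(t)|\le Ce^{-b_1(t-t_0)}\|X(t_0)\|+C\varsigma B(t_0),$$
with $C$ independent of $T_1$, $\varsigma$ and $M$.

Take $t_0=0$ if $t\le T_1$, and $t_0\in[t-T_1,t-T_1+h]$ otherwise. Lemma 3 then applies with
$$\vartheta=C\left(M^{-1}+e^{-(b_1-b)(T_1-h)}+\varsigma e^{bT_1}\right).$$
Choose $M_0$ and $T_1$ large, then $\varsigma$ small, and then $\epsilon$ and $M\delta$ small. Remark 1 completes the proof.

*R2.* We use the standard modal argument, as in [19]. Let $\mathsf T(t)$ be the open-loop semigroup of (6). Let $\mathsf U$ map an initial state to the input that (8) generates on $[0,T_f]$. The adjoint closed-loop semigroup is strongly continuous, so these inputs are equicontinuous on bounded sets of initial states. Thus $\mathsf U$ is compact.

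Since (8) reaches zero, $\mathsf T(T_f)=-\Phi\mathsf U$, where $\Phi$ is the bounded input-to-state map. Hence $\mathsf T(T_f)$ is compact. The state space therefore splits into a finite-dimensional invariant subspace and an invariant complement on which $\mathsf T$ decays at rate $2b$ [20, Sec. V.3].

The finite-dimensional component obeys $\dot{\mathsf x}=\mathsf A\mathsf x+\mathsf bU$. It is controllable, because every state can be steered to zero. Sampling preserves controllability if $h(\lambda-\lambda')\notin2\pi\mathrm i\mathbb Z\setminus\{0\}$ for all $\lambda,\lambda'\in\operatorname{spec}\mathsf A\cup\{0\}$ [21]. This excludes a discrete set of periods. For the others, a deadbeat feedback makes $\mathsf x$ and $U$ vanish after finitely many steps, and the closed loop decays at rate $2b$. ∎

## V. The Comfort–Safety Trade-Off

Fix $H>0$ and let $0<h\le H$. From now on constants may depend on $M$ and $H$, but not on $h$. With $a_i=\dot v_i$, define the discomfort
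$$J=\int_0^\infty\epsilon\sum_{j<i\le n}a_i(t)^2\,dt.\tag{23}$$
This is the vehicle form of the term $\iint a^2\rho\,dx\,dt$ in the index of [1]. We omit the jerk term of that index, because a jump in the lead car's speed makes it infinite. Set
$$\Psi=\delta^2\big(1+h\sqrt N+\delta h^2N\big).\tag{24}$$
Let $\mathcal D_\delta$ be the set of initial states with $\|X(0)\|\le\delta$ and $|u_{i-1}(0)-u_i(0)|\le\delta\epsilon$ for all cars on the road.

Both bounds use a scalar form of (2). For small $|\lambda|$, let $s$ solve $\lambda+P(s)-P(1)=z_i(t)$, and put
$$f_i(t,\lambda)=\frac1{k(s)},\qquad g_i(t,\lambda)=\frac{\mathcal V(s)-1-\lambda}{\tau k(s)}.$$
Then
$$u_{i-1}-u_i=\epsilon\big(f_i(t,u_i)a_i-g_i(t,u_i)\big).\tag{25}$$
Since $\dot z_i=O(B)$ and $\partial_\lambda f_i=-k'/k^3$,
$$\begin{gathered}|f_i-1/k^\star|+|g_i|\le C(|\lambda|+B),\qquad|\partial_tf_i|+|\partial_tg_i|\le CB,\\|\partial_\lambda g_i|\le C,\qquad c\le\partial_\lambda f_i\le C.\end{gathered}\tag{26}$$

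### A. Upper bound

**Proposition 1.** *Let $X(0)\in\mathcal D_\delta$, and let a schedule satisfy (3) and (20) for all times. For small $\delta$ and large $N$, $J\le C\Psi$. The constant and the thresholds may depend on $C_U$.*

The Appendix contains the proof.

### B. Lower bound

**Proposition 2.** *Fix $\kappa>0$. Let a schedule with average dwell-time $h$ keep (3) for all times. Suppose that either*

- *$U(0)\ge\kappa\delta$, or*
- *$U(0)\ge0$ and $|U|\ge\kappa\delta$ on a set of times of measure at least $\kappa$.*

*For small $\delta$ and large $N$, $J+\delta^2\ge c\Psi$. The constant and the thresholds may depend on $\kappa$.*

The second case covers a sign that starts at the equilibrium speed and is then used at amplitude of order $\delta$.

The proof follows small cells of the time–speed plane from car to car. A cell can cross the speed graph only at a cost in discomfort. This idea comes from the kinetic formulation of conservation laws [22] and from Lagrangian representations of the hypograph and epigraph of a solution [23].

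Let $\alpha>0$ be a small constant, fixed last. Until the end of the proof, $c$ and $C$ do not depend on it. If $h\sqrt N\le1/\alpha$, then $\Psi\le3\delta^2/\alpha^2$ and there is nothing to prove. Otherwise put
$$\varrho=\alpha\delta h,\qquad r=\max\{\varrho,\sqrt\epsilon\},\qquad\text{so that}\qquad\delta r\le\varrho\le r\le\alpha h.\tag{27}$$

*Descents.* Let $L=1+22k^\star/\nu$, and fix $T_*\ge H$ with $Me^{-bT_*}\le\kappa/2$. A *plateau* is a maximal subinterval of $[0,T_*+1)$ on which $U$ is constant. It is *long* if its length is at least $3Lr$.

There are at most $C/h$ plateaus, so the short ones have total length at most $C\alpha$. The first plateau is long. Some long plateau meets $[T_*,T_*+1)$, where $|U|\le\kappa\delta/2$. In the second case of the proposition, some long plateau has $|U|\ge\kappa\delta$. In both cases, $U$ falls by at least $\kappa\delta/2$ from one long plateau to a later one.

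Consider consecutive long plateaus separated by $m$ updates, and let $D$ be the earlier value minus the later one. Call the pair a *descent* if $D\ge c_3m\delta h$. Since $\sum m\le C/h$, a small constant $c_3$ gives
$$\sum_{\text{descents}}D\ge\frac{\kappa\delta}4,\qquad D\ge\frac{c_3m\varrho}{\alpha}\ \text{ for each descent}.\tag{28}$$

*Anchors.* A long plateau $[t_0,t_1)$ has two *anchors*, $t_0+Lr$ and $t_1-Lr$. Distinct anchors are at least $Lr$ apart. The two anchors adjacent to a descent are at most $3Lrm$ apart.

To each anchor $\hat t$ assign a car $i(\hat t)$ that exits during $[\hat t+2r,\hat t+3r]$. On $[\hat t-r,\hat t+r]$ this car has $d_i\le9r$. Lemma 4 and $r\ge\sqrt\epsilon$ give
$$|u_{i(\hat t)}(t)-U(\hat t)|\le C\delta r\le C\varrho\qquad(|t-\hat t|\le r).\tag{29}$$

*Orbits.* An *orbit* starts at index $i(\hat t)$ from a point $(\hat t,\lambda)$ with $|\lambda|\le M\delta$. It runs for $\lfloor2l_0/\epsilon\rfloor$ steps of
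$$\begin{aligned}T_i&=T_{i-1}+\epsilon f_i(T_{i-1},\Lambda_{i-1}),\\ \Lambda_i&=\Lambda_{i-1}+\epsilon g_i(T_{i-1},\Lambda_{i-1}).\end{aligned}\tag{30}$$
Here $l_0>0$ is a small constant, independent of $\alpha$. By (26), $|\Lambda_i|\le C\delta$.

Call the exit time of car $i$ minus $T_i$ the *lag*. It starts in $[2r,3r]$. At each step it grows by at most $\epsilon$, and by at least the fraction $\nu/(2k^\star)$ of the increase in exit time. It thus stays in $[2r,1/4]$. Consequently, cars $i-1$ and $i$ are on the road for $|t-T_{i-1}|\le3r/2$, and (30) is well defined. The *cell* of the orbit at index $i$ is
$$Q_i=[T_i-r,T_i+r]\times[\Lambda_i-\varrho,\Lambda_i+\varrho].$$

**Lemma 6.** *For two orbits running at the same index, let $S$ and $\Omega$ be the differences of their $T$ and $\Lambda$ coordinates, later anchor minus earlier. Let $S_0,\Omega_0$ be the values at the later starting index. After $l/\epsilon$ further steps,*
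$$|\Omega-\Omega_0|\le Cl(|\Omega_0|+\delta S_0),\qquad S=\pi_1S_0+\pi_2\,l\,\Omega_0,\tag{31}$$
*with $3/4\le\pi_1\le5/4$ and $c\le\pi_2\le C$. If the anchors differ, then $S_0\ge10r$ and*
$$\Omega\ge-3r\quad\Longrightarrow\quad S\ge5r.\tag{32}$$

**Proof.** If the anchors coincide, $S_0=0$. If they differ, the earlier orbit has lag at least $2r+\nu(L-1)r/(2k^\star)=13r$ at the later starting index. The later orbit has lag at most $3r$ there. Hence $S_0\ge10r$.

By (26), one step changes $\Omega$ by $O(\epsilon(|\Omega|+\delta|S|))$. It changes $S$ by $\epsilon\pi\Omega+O(\epsilon\delta|S|)$, for some $\pi\in[c,C]$. The discrete Gronwall inequality gives the first part of (31), and
$$S=S_0+\bar\pi l\Omega_0+O(lS_0+l^2|\Omega_0|),\qquad c\le\bar\pi\le C.$$
For small $l_0$ this is the second part.

If $\Omega\ge-3r$ and $S_0\ge10r$, the first part forces $\Omega_0\ge-S_0$. The second part then gives $S\ge S_0/2$. ∎

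Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with integral one. The *filling* of a cell is $I_i\in[0,1]$, where
$$I_i=\iint_{\lambda<u_i(t)}\varphi_i\,d\lambda\,dt,\qquad\varphi_i=\frac1{r\varrho}\,\chi\Big(\frac{t-T_i}r\Big)\chi\Big(\frac{\lambda-\Lambda_i}\varrho\Big).$$
An orbit is *intact* if its filling stays within $1/4$ of its starting value.

Let $\mu_i$ be the measure with density $|u_{i-1}(t)-u_i(t)|$ on the region between the graphs of $u_{i-1}$ and $u_i$, over the times when both cars are on the road. By (25),
$$\sum_i\mu_i(\mathbb R^2)=\sum_i\int(u_{i-1}-u_i)^2dt\le C\epsilon(J+\delta^2).\tag{33}$$

**Lemma 7.** *If $l_0$ is small, every orbit that is not intact satisfies $\sum_i\mu_i(Q_{i-1})\ge cr\varrho^2$.*

**Proof.** Write $\varphi=\varphi_{i-1}$. Then
$$I_i-I_{i-1}=\iint_{\lambda<u_i}(\varphi_i-\varphi)-\int\!\!\int_{u_i}^{u_{i-1}}\varphi\,d\lambda\,dt.$$
The last inner integral equals
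$$\varphi(t,u_i)(u_{i-1}-u_i)+\int_{u_i}^{u_{i-1}}(u_{i-1}-\lambda)\,\partial_\lambda\varphi\,d\lambda.$$
The time integral of the second term is $O(\mu_i(Q_{i-1})/(r\varrho^2))$. In the first term, insert (25) and integrate by parts. This gives
$$I_i-I_{i-1}=\iint_{\lambda<u_i}\big[\varphi_i-\varphi+\epsilon\partial_t(f_i\varphi)+\epsilon\partial_\lambda(g_i\varphi)\big]+O\Big(\frac{\mu_i(Q_{i-1})}{r\varrho^2}\Big).$$
The function $\varphi_i$ is the translate of $\varphi$ by $\epsilon(\bar f,\bar g)$, where $\bar f,\bar g$ are the values of $f_i,g_i$ at the center of $Q_{i-1}$. The bracket therefore equals
$$\epsilon\big[(f_i-\bar f)\partial_t\varphi+(g_i-\bar g)\partial_\lambda\varphi+(\partial_tf_i+\partial_\lambda g_i)\varphi\big]$$
plus a Taylor remainder.

On the cell, $|f_i-\bar f|+|g_i-\bar g|\le C(\delta r+\varrho)\le C\varrho$. So the displayed expression has $L^1$ norm at most $C\epsilon$. By (27), the remainder has $L^1$ norm at most $C(\epsilon/r+\epsilon\delta/\varrho)^2\le C\epsilon$. The total change of the filling is thus at most
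$$Cl_0+\frac C{r\varrho^2}\sum_i\mu_i(Q_{i-1}).$$
Choose $l_0$ with $Cl_0\le1/8$. ∎

**Proof of Proposition 2.** Consider a descent from $\lambda_+$ to $\lambda_-=\lambda_+-D$. At its earlier adjacent anchor, start *upper* orbits at levels in $[\lambda_+-D/4,\lambda_+-D/8]$. At its later adjacent anchor, start *lower* orbits at levels in $[\lambda_-+D/8,\lambda_-+D/4]$. Space the levels $4\varrho$ apart, so that each family has at least $D/(32\varrho)$ orbits.

By (28) and (29), for small $\alpha$ the upper orbits start with filling $1$ and the lower ones with filling $0$. At any given index, the cells of all these orbits, over all descents, are disjoint. This follows from (31) for a common anchor and from (32) for different anchors.

*Case 1: one of the two families has no intact orbit.* By Lemma 7, the cells of that family carry mass at least $cDr\varrho$. Disjointness and (33) give
$$\frac{r\varrho}\epsilon\sum_{\text{Case 1}}D\le C(J+\delta^2).\tag{34}$$

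*Case 2: there are an intact upper orbit $(T_i,\Lambda_i)$ and an intact lower orbit $(T_i',\Lambda_i')$.* Their starting indices differ by at most $Crm/\epsilon\le C\alpha/\epsilon$. For small $\alpha$ they therefore run together for at least $l_0/\epsilon$ steps.

Before the joint run, the upper level moves by at most $C\delta rm\le C\alpha D$. Hence
$$10r\le S_0\le3Lrm,\qquad-D\le\Omega_0\le-D/3.$$
By (31), $\Omega\le-D/4$ throughout the joint run. So at each index some level $\lambda$ separates the two cells. Comparing both fillings with the indicator of $\{u_i>\lambda\}$ gives
$$\frac12\le I_i-I_i'\le\frac1r\int\left|\chi\Big(\frac{t-T_i}r\Big)-\chi\Big(\frac{t-T_i'}r\Big)\right|dt\le\frac{C|S|}r.$$
One step changes $S$ by at most $\epsilon\le r\sqrt\epsilon$. Thus $S$ cannot change sign, and (31) yields
$$0<S\le Cmr,\qquad D\le Cmr.$$
Together with (28), the second inequality gives $\varrho\le C\alpha r<r$. This case therefore requires $r=\sqrt\epsilon$.

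Since $I_i>0$ and $I_i'<1$, the graph of $u_i$ crosses the full height of the rectangle
$$\Pi_i=[T_i-r,T_i'+r]\times[\Lambda_i'+\varrho,\Lambda_i-\varrho].$$
Its height is at least $D/8$ and its width is at most $Cmr$. By the Cauchy–Schwarz inequality and (28),
$$\int_{\{t:\,(t,u_i(t))\in\Pi_i\}}a_i^2\,dt\ge\frac{cD^2}{mr}\ge\frac{cD\varrho}r=\frac{cDr\varrho}\epsilon.$$
Rectangles of different descents at the same index are disjoint. Otherwise the lower orbit of the earlier descent and the upper orbit of the later one would have $\Omega\ge0$ and $S\le2r$, contrary to (32). Summing over the cars of each joint run with weight $\epsilon$ gives
$$\frac{r\varrho}\epsilon\sum_{\text{Case 2}}D\le CJ.\tag{35}$$

Now (28), (34) and (35) imply
$$J+\delta^2\ge\frac{c\,\delta r\varrho}\epsilon\ge c\alpha^2\delta^2\big(h\sqrt N+\delta h^2N\big).$$
Since $h\sqrt N\ge1$, fixing $\alpha$ completes the proof. ∎

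### C. The sharp order of the trade-off

Define
$$J^\star(\delta,h,N)=\sup_{X(0)\in\mathcal D_\delta}\ \inf_U J.$$
The infimum runs over all schedules with average dwell-time $h$ that keep (3) for all times. They may depend on the initial state in any way.

**Theorem 3 (Comfort–safety law).** *Let Assumptions 1 and 2 hold and let $b,H>0$. There is $M_0$, and for each $M\ge M_0$ there are $c,C,\delta_0,N_0>0$, such that for all $0<\delta\le\delta_0$, $0<h\le H$ and $N\ge N_0$:*

*R1: The optimal discomfort satisfies*
$$c\le\frac{J^\star(\delta,h,N)}{\delta^2\big(1+h\sqrt N+\delta h^2N\big)}\le C.$$

*R2: The upper bound is achieved on all of $\mathcal D_\delta$ by a feedback with minimal dwell-time $h$. One may use (18), (19) for $h\le h_0$, with $h_0$ from Theorem 1, and a feedback of the form (22) otherwise.*

**Proof.** For $h\le h_0$, combine Theorem 1 with Proposition 1. For $h_0<h\le H$, use Theorem 2 with one fixed admissible period in $[H,2H]$. That schedule satisfies (20), because $|U|\le B$, its updates are periodic, and $h>h_0$. Proposition 1 applies again. This proves R2 and the upper bound.

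For the lower bound, take $u_i(0)=U(0)=\delta$ and $\sigma_i(0)=0$. Proposition 2 gives $J+\delta^2\ge c\Psi$ for every admissible schedule. It remains to prove $J\ge c\delta^2$.

The cars $-N/2\le i\le0$ stay on the road during $[0,1/4]$. For these cars, $\epsilon\sum_i\int_0^{1/4}|a_i|\le\sqrt J$. Choose $i_1\in[-N/2,-3N/8]$ and $i_2\in[-N/8,0]$, each with $\int_0^{1/4}|a_i|\le C\sqrt J$. Let $\langle\cdot\rangle$ denote the mean over $i_1<i\le i_2$. Since $\epsilon\sum_{i_1<i\le i_2}\dot\sigma_i=u_{i_1}-u_{i_2}$, on $[0,1/4]$ we have
$$\langle u\rangle=\delta+O(\sqrt J),\qquad\langle\sigma\rangle=O(\sqrt J).$$
By (4),
$$\langle z\rangle=\delta+O(\sqrt J+\delta^2),\qquad\frac d{dt}\langle z\rangle=-\frac\delta\tau+O(\sqrt J+\delta^2).$$
Integrating the second relation and comparing with the first gives $\delta\le C(\sqrt J+\delta^2)$. For small $\delta$, this is $J\ge c\delta^2$. ∎

**Remark 2.** For fixed $\delta$ and $h$, the optimal discomfort grows linearly in $N$. Under the barrier (3), no choice of trigger gives a finite worst-case comfort index as $N\to\infty$.

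**Remark 3.** The example of [1] has $N=120$ and a time unit of $100$ s, so $N^{-1/2}$ corresponds to about $9$ s. Its self-triggered schedules, with dwell-times near $1$ s, all show the same discomfort. Its event-triggered schedules, with dwell-times of about $80$ to $230$ s, show growing discomfort. This agrees qualitatively with Theorem 3. It is only an indication, since those simulations use a discretized PDE and include jerk.

## VI. Conclusions

Near a congested equilibrium, piecewise-constant speed limits designed on the linear ARZ model stabilize the nonlinear vehicle dynamics uniformly for large $N$. Any decay rate and any dwell-time can be met. Under an exponential barrier, the optimal worst-case discomfort for Lipschitz initial speeds has order $\delta^2(1+h\sqrt N+\delta h^2N)$. For small dwell-times, a performance-barrier backstepping trigger attains this order.

The results assume identical drivers, full compliance and full state measurement, and the constants are not computed. They determine orders of magnitude, so they do not show how much event-triggering gains over periodic updating in the constant factor. That constant, large perturbations and partial compliance remain open for this model.

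## Appendix: Proof of Proposition 1

Put $\Delta=\delta(h+\sqrt\epsilon)$. Lemma 1(b) is used with $b'=0$.

*Step 1: a reference motion with small acceleration.* Let $\bar U(t)$ be the mean of $U$ over $[t-h-\epsilon,t]$, with $U=U(0)$ for negative times. By (20),
$$|\dot{\bar U}|\le C\delta,\qquad|U-\bar U|\le C\Delta.$$
Let $\bar u_i$ solve (25) with the same functions $f_i,g_i$, the same entry and exit times, and the same initial values. Impose $\bar u_i=\bar u_{i-1}$ at entry and $\bar u_j=\bar U$. Write $\bar a_i=\dot{\bar u}_i$, and let $\bar{\mathcal L}$ be (10) with coefficient $1/f_i(t,\bar u_i)$.

While $\bar u$ is small, $|\bar{\mathcal L}\bar u_i|\le C(|\bar u_i|+\delta)$. Lemma 1(b) and continuation give $|\bar u_i|\le C\delta$ for all time.

It follows that $|\bar{\mathcal L}(\bar u_i-\bar U)|\le C\delta$. Initially $|\bar u_i-\bar U|\le2\delta d_i$, because $X(0)\in\mathcal D_\delta$. By (11) and Lemma 1(a), $|\bar u_i-\bar U|\le C\delta d_i$. Since $d_{j+1}\le4\epsilon$, (25) gives $|\bar a_{j+1}|\le C\delta$.

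For $i\ge j+2$, differentiating (25) gives
$$|\mathcal La_i|\le C(a_i^2+|a_i|+\delta),\tag{36}$$
and likewise for $\bar{\mathcal L}\bar a_i$. Both $a_i$ and $\bar a_i$ are $O(\delta)$ initially and at entry. Apply Lemma 1(b), with car $j+1$ as the lead car, for as long as all $|\bar a_i|\le1$. This yields $|\bar a_i|\le C\delta$ for all time.

Consequently $\bar u_{i-1}-\bar u_i=O(\epsilon\delta)$, and $e_i=u_i-\bar u_i$ satisfies $|\mathcal Le_i|\le C|e_i|$. Lemma 1(b) and (25) give
$$|e_i|\le C\Delta,\qquad\frac{e_{i-1}-e_i}\epsilon=f_i(t,u_i)a_i+O(\delta).\tag{37}$$

*Step 2: a pointwise bound on the acceleration.* We use a discrete version of Bernstein's gradient estimate. Let $\zeta_i=\min\{d_i,\epsilon/\Delta^2\}$. For $i\ge j+2$,
$$0\le\zeta_i-\zeta_{i-1}\le\min\{2\epsilon,\zeta_i/2\},$$
and
$$\mathcal L(\zeta_ia_i^2)=\dot\zeta_ia_i^2+2\zeta_ia_i\mathcal La_i-\frac{k_i}\epsilon\Big[\zeta_i(a_{i-1}-a_i)^2-(\zeta_i-\zeta_{i-1})a_{i-1}^2\Big].$$
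Using $a_{i-1}^2\le2a_i^2+2(a_{i-1}-a_i)^2$ and (36), we obtain
$$\mathcal L(\zeta_ia_i^2)\le C(1+\zeta_i|a_i|)a_i^2+C\delta^2.$$
By (37) and $\epsilon\delta^2\le\Delta^2$,
$$\mathcal L(e_i^2)=2e_i\mathcal Le_i-\frac{k_i}\epsilon(e_{i-1}-e_i)^2\le C\Delta^2-c\epsilon a_i^2.$$
For $\Gamma\ge1$, the function $Z_i=\epsilon\zeta_ia_i^2+\Gamma e_i^2$ therefore satisfies
$$\mathcal LZ_i\le\epsilon a_i^2\,(C+C\zeta_i|a_i|-c\Gamma)+C\Gamma\Delta^2.$$
We have $Z_i\le C\Gamma\Delta^2$ initially and at entry. The same holds for $i=j+1$, since (37) gives $|a_{j+1}|\le C\Delta/\epsilon$.

As long as all $Z_i\le\Gamma^{3/2}\Delta^2$, the definition of $\zeta_i$ gives $\zeta_i|a_i|\le\Gamma^{3/4}$. For a large constant $\Gamma$ this implies $\mathcal LZ_i\le C\Gamma\Delta^2$. Lemma 1(b), with car $j+1$ as the lead car, then gives $Z_i\le C\Gamma\Delta^2<\Gamma^{3/2}\Delta^2$. The bound thus persists for all time, and
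$$|a_i|\le\frac{C\Delta}{\sqrt{\epsilon\zeta_i}}\le\frac C{\sqrt{d_i}}\left(\frac\Delta{\sqrt\epsilon}+\frac{\Delta^2}\epsilon\right).\tag{38}$$

*Step 3: a weighted variation bound.* Put
$$w_i=\epsilon f_i(t,u_i)|a_i|=|u_{i-1}-u_i+\epsilon g_i(t,u_i)|.$$
Between entries, exits and updates, with $a_j=0$,
$$\dot w_i\le|a_{i-1}|-|a_i|+C\epsilon(|a_i|+B).$$
Define
$$\psi(x)=\exp\left(-\omega\sqrt{1+L_1\epsilon-x}\right),\qquad Y=\sum_{j<i\le n}\psi(x_i)w_i.$$
With the convention $x_{n+1}=x_n-\epsilon$,
$$\dot Y\le\sum_{j<i\le n}|a_i|\big[\psi(x_{i+1})-\psi(x_i)+\epsilon f_iv_i\psi'(x_i)+C\epsilon\psi(x_i)\big]+CB.$$
The function $\psi'$ is increasing, and for $x\le1$,
$$\frac{\psi'(x-2\epsilon)}{\psi'(x)}\ge\sqrt{\frac{L_1}{L_1+2}}\;e^{-\omega\sqrt{2\epsilon}}.$$
Moreover, $f_iv_i$ is close to $1/k^\star<1$ and $s_{i+1}$ is close to $1$. Take $L_1$ large, then $\omega$ large, and then $\epsilon$ small. The bracket is at most $-c\epsilon\psi'(x_i)\le-c\epsilon d_i^{-1/2}$.

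It remains to bound the jumps of $Y$.

- An update increases $Y$ by at most the size of the jump in $U$.
- An entry increases $Y$ by at most $C\epsilon B$.
- When car $i$ exits, its term disappears and $w_{i+1}$ increases by at most $w_i+C\epsilon B$. Since $\psi(x_{i+1})\le\psi(x_i)$, $Y$ increases by at most $C\epsilon B$.

By (20) and the integrability of $B$, these increases total at most $C\delta$. Also $Y(0)\le C\delta$. Hence
$$\int_0^\infty\epsilon\sum_{j<i\le n}\frac{|a_i|}{\sqrt{d_i}}\,dt\le C\delta.\tag{39}$$
Combining (38) and (39),
$$J\le C\delta\left(\frac\Delta{\sqrt\epsilon}+\frac{\Delta^2}\epsilon\right)\le C\Psi.\qquad∎$$
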